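# Topology of the Decision Regions in Power Allocation over N Identical Gilbert-Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter splits its power equally over a subset of $N$ identical, nonnegatively correlated Gilbert-Elliott channels, and observes only the channels it uses. The decision region of a subset is the set of beliefs at which that subset is optimal. Li, Tang and Krishnamachari asserted that for $N=3$ each region is simply connected, and left $N>3$ open. We study all $N$ by comparing an explicit measure $\Lambda$ of discounted channel memory with a reward margin $\mu$ of the subset. If $N\Lambda<\mu$, the region is star-shaped about a vertex of the belief cube and is a topological ball. This condition is optimal up to a constant factor: for every finite simplicial complex, every discount factor in $(0,1)$ and all sufficiently large $N$, some system has a region with $N\Lambda<25\mu$ that retracts onto a copy of the complex. We also show that the unconditional three-channel assertion is false: a region can be disconnected, and it can have a hole.

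## I. Introduction

A wireless transmitter often has to allocate power before it knows which of its channels are good. When the channels have memory, using a channel both earns a reward and reveals information about later slots. The optimal trade-off is described by the *decision regions*, which record the beliefs at which each allocation is optimal. If a region is one piece cut off by a threshold surface, it can be located by searching for that surface. It is therefore useful to know when the regions have this shape.

We consider $N$ independent, identical Gilbert-Elliott channels. In each slot the power is divided equally among a chosen subset of them. A used channel earns a reward if it is good and incurs a penalty if it is bad. The objective is the expected discounted reward over an infinite horizon.

Laourine and Tong [1] obtained threshold policies for one channel. When the number of channels used is fixed, the myopic policy is optimal under positive correlation [2], [3]. Power allocation over two channels was studied in [4], and with penalties and an idle action in [5]. The closest work is that of Li, Tang and Krishnamachari [6], whose model we use. Their main result, [6, Theorem 3], asserts that for $N=3$ each decision region is a single simply connected piece containing a vertex of the belief cube. The proof relies on the claim that the value of an action is affine in the beliefs of the unused channels. In general that value is only convex in each of those beliefs.

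For other partially observed systems, Ross [7] found that a policy region can be disconnected, and Lovejoy [8] gave conditions for convexity. Our last theorem is a universality statement in the spirit of Mnëv [9]. It uses the standard cubical model of a simplicial complex [10], written as a system of Boolean clauses. Cubical solution spaces of Boolean formulas are studied in [11].

Our contributions are the following, with $\Lambda$ and $\mu_k$ defined in (3) and (4).

1. For every $N$, the region of a $k$-channel action has a threshold structure and is a ball whenever $N\Lambda<\mu_k$ (Theorem 1).
2. For $N=3$, a region can be disconnected or can retract onto a circle. Hence [6, Theorem 3] needs an additional hypothesis (Theorem 2).
3. If the hypothesis is relaxed to $N\Lambda<25\mu_k$, then every finite simplicial complex occurs as a retract of a region, for suitable rewards and channel parameters and all large $N$ (Theorem 3).

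## II. Problem Formulation

### A. Channel model and assumptions

Each channel is a Markov chain with a good and a bad state. It is good with probability $\lambda_1$ after a good slot and $\lambda_0$ after a bad slot, where $\sigma=\lambda_1-\lambda_0\ge0$.

An action is a set $S\subseteq[N]=\{1,\dots,N\}$. If $|S|=k$, each channel in $S$ earns $R_k$ when good and loses $C_k$ when bad, and its state is revealed. Put $r_k=kR_k$ and $c_k=kC_k$, with $r_0=c_0=0$. As in [6], we assume that

- $R_k>C_k>0$;
- $R_k$ and $C_k$ are strictly decreasing in $k$;
- $r_k$ and $c_k$ are strictly increasing in $k$.

We call such a system *admissible*. The discount factor is $\beta\in(0,1)$.

### B. The partially observable Markov decision problem

The belief $p\in[0,1]^N$ lists the probabilities that the channels are good. Let $\bar p_S$ be the mean of $p_j$ over $j\in S$, with $\bar p_\emptyset=0$. The expected immediate reward is
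$$g_S(p)=r_{|S|}\,\bar p_S-c_{|S|}(1-\bar p_S).\tag{1}$$

For a function $F$ on the cube, let $E_SF(p)$ be its expectation when the coordinates $p_j$, $j\in S$, are replaced by independent Bernoulli$(p_j)$ variables. Let $T$ apply the map $x\mapsto\lambda_0+\sigma x$ to every coordinate. The value function $V$ is the uniform limit of value iteration and satisfies
$$V=\max_S V_S,\qquad V_S=g_S+\beta E_SW,\qquad W=V\circ T.\tag{2}$$

The decision region of $S$ is $\Phi_S=\{p:V_S(p)=V(p)\}$. Its vertex $v_S$ is the indicator vector of $S$. Define
$$\Lambda=\frac{\beta\sigma}{1-\beta\sigma}(R_1+C_1),\tag{3}$$
$$\mu_k=\min\{\,r_k-r_{k-1},\ \ k(R_k-R_{k+1})+C_{k+1}\,\}\qquad(0<k<N),\tag{4}$$
together with $\mu_0=C_1$ and $\mu_N=r_N-r_{N-1}$. All the $\mu_k$ are positive.

We write $s_j(y)$ for the sum of the $j$ largest coordinates of a vector $y$, or of all of them if $j$ exceeds its length. We also write $z^\pm=\max(\pm z,0)$.

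## III. Structure of the Optimal Policy

We first bound the value of information and derive the threshold structure. We then construct systems whose decision regions can be located, and apply the construction to three channels and to $N$ channels.

### A. Properties of the value function

**Lemma 1.** For every $S$, the function $\beta E_SW$ is convex in each coordinate, with slopes in $[0,\Lambda]$.

*Proof.* Let $\Lambda'=(R_1+C_1)/(1-\beta\sigma)$. Suppose $F$ is convex in each coordinate with slopes in $[0,\Lambda']$. Then $\beta E_S(F\circ T)$ is affine in the coordinates in $S$ and convex in each of the others, with slopes in $[0,\beta\sigma\Lambda']$.

The affine function $g_S$ has slopes in $[0,R_1+C_1]$, and $R_1+C_1+\beta\sigma\Lambda'=\Lambda'$. So value iteration, started from zero, preserves the property assumed of $F$. The limit $V$ has it too, and $\beta\sigma\Lambda'=\Lambda$. ∎

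**Lemma 2.** If $S\subseteq S'$, then
$$0\le\beta E_{S'}W(p)-\beta E_SW(p)\le\Lambda\sum_{j\in S'\setminus S}p_j(1-p_j).$$

*Proof.* A convex function $F$ on $[0,1]$ with slopes in $[0,\Lambda]$ satisfies
$$0\le xF(1)+(1-x)F(0)-F(x)\le x\,(F(1)-F(x))\le\Lambda x(1-x).$$
Add the elements of $S'\setminus S$ one at a time and apply Lemma 1. ∎

### B. Properties of the decision regions under weak memory

**Theorem 1.** Consider an admissible system with any number $N$ of channels, and an action $S$ with $N\Lambda<\mu_{|S|}$. Then $v_S\in\Phi_S$. Moreover, for every $p\in\Phi_S$ and $0<t\le1$, the action $S$ is the unique optimal action at $(1-t)p+tv_S$.

Consequently $\Phi_S$ is described by one threshold on each ray from $v_S$. The threshold depends continuously on the ray, and $\Phi_S$ is homeomorphic to a closed $N$-dimensional ball.

*Proof.* Let $k=|S|$ and $v=v_S$, and let $S'\ne S$ have $l$ elements. If $l\le k$, then $g_{S'}(v)\le r_{k-1}$. If $l>k$, then
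$$g_{S'}(v)\le kR_l-(1-k/l)c_l\le kR_{k+1}-C_{k+1}.$$
Since $g_S(v)=r_k$, in both cases
$$g_S(v)-g_{S'}(v)\ge\mu_k.\tag{5}$$

Put $I=\beta E_SW-\beta E_{S'}W$. As $I(v)=0$, (5) shows that $S$ is uniquely optimal at $v$. By Lemma 1, $I$ is $\Lambda$-Lipschitz in each coordinate. Comparing both $S$ and $S'$ with $S\cap S'$ in Lemma 2 gives
$$I(p)\ge-\Lambda\sum_{j\notin S}p_j(1-p_j).$$
Hence, for $p^t=(1-t)p+tv$,
$$I(p^t)-(1-t)I(p)\ge-t\Lambda\Big[\sum_{j\in S}(1-p_j)+\sum_{j\notin S}\big(p_j+p_j(1-p_j)\big)\Big]\ge-tN\Lambda .$$
Since $g_S-g_{S'}$ is affine, (5) yields
$$(V_S-V_{S'})(p^t)\ge(1-t)(V_S-V_{S'})(p)+t(\mu_k-N\Lambda).$$
The right side is positive when $p\in\Phi_S$ and $t>0$.

Now let $e$ range over the directions with $\|e\|_1=1$ that point from $v$ into the cube. Set $th(e)=\max\{t:v+te\in\Phi_S\}$, which is positive. This function is upper semicontinuous because $\Phi_S$ is closed. If $t<th(e)$, then $t\|e\|_\infty<1$ and $S$ is uniquely optimal at $v+te$. Both facts persist for nearby directions, so $th$ is also lower semicontinuous. The map $v+te\mapsto v+t\,th(e)\,e$, for $0\le t\le1$, is therefore a homeomorphism from an $N$-simplex onto $\Phi_S$. ∎

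The proof does not use symmetry between channels. For non-identical channels with $\sigma_j\ge0$, define $\Lambda_j$ by (3) with $\sigma_j$ in place of $\sigma$. The same argument then applies whenever $\sum_j\Lambda_j<\mu_{|S|}$.

### C. A family of systems and its limiting decision region

**Definition 1.** A *design* consists of

- integers $1\le h<n<N$;
- numbers $0<A_1<\dots<A_h=\dots=A_n=1<A_{n+1}<\dots<A_N$ such that $a_k=A_k/k$ is strictly decreasing;
- real numbers $b_k$ for $1\le k\le h$ and for $n<k\le N$;
- numbers $\rho,\gamma>0$.

Fix a design and $\beta$. Put $A_0=b_0=0$, and $b_k=b_h+\beta\gamma$ for $h<k\le n$. For $\varepsilon>0$, define a system by
$$\lambda_0=\varepsilon,\qquad\lambda_1=\varepsilon+\varepsilon^2,$$
$$r_k=(1-\varepsilon)A_k+\varepsilon^2\beta\rho\,\mathbf 1_{k=n}+\varepsilon^3k,\qquad c_k=\varepsilon A_k+\varepsilon^2b_k+\varepsilon^3k .$$
Its continuation value is governed by the symmetric convex function
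$$U(q)=\max\Big\{0,\ \max_{1\le k\le N}\ell_k(q)\Big\},\qquad \ell_k(q)=a_ks_k(q)-b_k .$$
For $h<k\le n$ we have $\ell_k\le\ell_h$. So these terms can be omitted, and $U$ does not depend on $\beta$, $\rho$ or $\gamma$.

**Lemma 3.** The system is admissible for small $\varepsilon$, and $N\Lambda/\mu_n\to NA_1/\rho$ as $\varepsilon\to0$. Moreover, with $k=|S|$ and uniformly in $p$,
$$V_S(p)=\beta^2W(0)+A_k(\bar p_S-\varepsilon)+\varepsilon^2\big[\beta\rho\,\mathbf 1_{k=n}\,\bar p_S-b_k(1-\bar p_S)+\beta E_SU(p)\big]+O(\varepsilon^3).\tag{6}$$

*Proof.* The leading terms of $r_k$ and $c_k$ give every admissibility inequality except $r_k<r_{k+1}$ and $c_k<c_{k+1}$ for $h\le k<n$. For these, the $\varepsilon^2$ terms are nondecreasing and the $\varepsilon^3$ terms are increasing.

Next, $\Lambda=\beta\varepsilon^2(A_1+o(1))$. For $k=n$, the second entry of (4) has a positive limit, so $\mu_n=\varepsilon^2\beta\rho+\varepsilon^3$ for small $\varepsilon$. This gives the stated limit.

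Every coordinate of $Tq$ is at most $2\varepsilon$. Lemma 1 therefore gives $\beta E_SW(Tq)=\beta W(0)+O(\varepsilon^3)$. By (1),
$$g_S(Tq)=\varepsilon^2(A_k\bar q_S-b_k)+O(\varepsilon^3).$$
Maximizing over $S$, we obtain $W(q)=\beta W(0)+\varepsilon^2U(q)+O(\varepsilon^3)$. Substitution in (2) proves (6). ∎

We study the region of the action $[n]$. For $x\in[0,1]$ and $y\in[0,1]^{N-n}$, let $p(x,y)=(x,\dots,x,y)$, with $x$ repeated $n$ times. Conversely, let $\Pi(p)=(\bar p_{[n]},p_{n+1},\dots,p_N)$. Put $f_j=1/a_{n+j}-n$, and note that $f_j>0$ and $f_1<1$. Define
$$X=\{(x,y):s_j(y)\le xf_j\ \text{ for }1\le j\le N-n\},$$
$$\Psi(x,y)=\rho x-\gamma(1-x)+(E_{[n]}U-E_{[h]}U)(p(x,y)).$$
Let $Y=\{(x,y)\in X:\Psi\ge0\}$. Let $Y^\circ$ be the subset on which $\Psi>0$ and $s_j(y)<xf_j$ for all $j$.

**Lemma 4.** Let $Y'\subseteq Y^\circ$ be compact, and let $O\supseteq Y$ be open in $[0,1]^{1+N-n}$. For all small $\varepsilon$,
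$$p(Y')\subseteq\Phi_{[n]}\qquad\text{and}\qquad\Pi(\Phi_{[n]})\subseteq O .$$
In particular, if $O$ retracts onto $Y'$, then $\Phi_{[n]}$ retracts onto the copy $p(Y')$ of $Y'$.

*Proof.* Let $(x,y)\in Y'$ and $p=p(x,y)$. Then $x>0$ and every $y_j<x$. The strict constraints give $A_{|S|}\bar p_S<x$ unless $S\subseteq[n]$ and $|S|\ge h$. So all other actions lose to $[n]$ at leading order in (6).

If $S\subset[n]$ and $|S|=h$, then
$$V_{[n]}(p)-V_S(p)=\varepsilon^2\beta\Psi(x,y)+O(\varepsilon^3).$$
If $S\subset[n]$ and $h<|S|<n$, the difference is at least $\varepsilon^2\beta\rho x+O(\varepsilon^3)$, because $E_{[n]}U\ge E_SU$ by convexity. Compactness of $Y'$ gives the first inclusion.

For the second, suppose $\varepsilon_i\to0$ and $p^i\to p$, where $[n]$ is optimal at $p^i$ in the $i$th system. It suffices to show that $\Pi(p)\in Y$. By (6), $\bar p_{[n]}\ge A_{|S|}\bar p_S$ for all $S$. The $h$-subsets of $[n]$ force $p_1=\dots=p_n$, so $p=p(x,y)$ for some $(x,y)$. The supersets of $[n]$ give $(x,y)\in X$.

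Let $S$ index the $h$ largest of $p^i_1,\dots,p^i_n$. Along a subsequence, $S$ is fixed. In $V_{[n]}(p^i)-V_S(p^i)\ge0$, the leading term $\bar p^i_{[n]}-\bar p^i_S$ is nonpositive. Dropping it, dividing by $\beta\varepsilon_i^2$ and passing to the limit gives $\Psi(x,y)\ge0$.

Finally, if $F:O\to Y'$ is a retraction, then $q\mapsto p(F(\Pi(q)))$ retracts $\Phi_{[n]}$ onto $p(Y')$. ∎

### D. Structure of the optimal policy over the 3-dimensional belief space

**Theorem 2.** For every $\beta\in(0,1)$ there are admissible three-channel systems in which

(a) $\Phi_{\{1,2\}}$ is disconnected;

(b) $\Phi_{\{1,2\}}$ retracts onto a circle.

*Proof.* Take $h=1$, $n=2$ and $b_1=1/2$ in both cases.

(a) Let $A_3=6/5$, $b_3=2$, $\rho=1/32$ and $\gamma=1/4$. Then $U(q)=(\max_jq_j-\frac12)^+$ and $X=\{y\le x/2\}$. On $X\cap\{x\ge1/2\}$,
$$\Psi=\frac{x}{32}-\frac{1-x}{4}+\frac{(1-x)^2}{2}.$$
This equals $1/64$ at $x=1/2$, $-1/128$ at $x=3/4$, and $1/32$ at $x=1$. Apply Lemma 4 with $Y'=\{(\frac12,0),(1,0)\}$ and $O=\{x\ne3/4\}$.

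(b) Let $A_3=1.08$, $b_3=0.24$ and $\rho=0.027$. Then $f_1=7/9$, so $(0.7,0.5)$ is interior to $X$. Also
$$U(q)=\max\{0,\ \max_jq_j-0.5,\ 0.36(q_1+q_2+q_3)-0.24\}.$$
For $(x,y)$ near $(0.7,0.5)$ this gives
$$U(1,1,y)=0.48+0.36y,\qquad U(1,0,y)=0.5,\qquad U(0,0,y)=(y-0.5)^+,$$
$$U(1,x,y)=0.12+0.36(x+y),\qquad U(0,x,y)=x-0.5 .$$
Hence $\Psi=(1-x)(G-\gamma)$ there, where
$$G=\Big[0.5-0.3x+\frac{0.027x}{1-x}\Big]+\Big[(1-x)(y-0.5)^+-0.36x(y-0.5)\Big].$$

The first bracket is strictly convex, with minimum $0.353$ at $x=0.7$. The second vanishes at $y=0.5$ and is otherwise positive for $0<x<1/1.36$. So $G$ has a strict local minimum at $(0.7,0.5)$.

Let $Y'$ be a small circle about this point, and choose $\gamma$ with $0.353<\gamma<\min_{Y'}G$. Then $Y'\subseteq Y^\circ$, while the center is not in $Y$. Let $O$ be the complement of the center. It retracts radially onto $Y'$, and Lemma 4 applies. ∎

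In (b), the line $p_1=p_2=0.7$ meets $\Phi_{\{1,2\}}$ on both sides of $p_3=0.5$ but not at $p_3=0.5$. So the contiguity asserted in [6, Theorem 1] also fails, as does the affinity claim [6, Lemma 1] from which it is derived.

### E. Structure of the optimal policy over the N-dimensional belief space

We now show that a constant-factor relaxation of the hypothesis of Theorem 1 allows any finite complex to appear. The beliefs of the unused channels will encode variables, and the number of used channels found to be bad will select a clause. Using $n$ channels instead of $h$ will be worth its extra penalty, near $x=1/2$, only when every clause is nearly satisfied.

**Theorem 3.** There is an absolute constant $\kappa$ with the following property. Let $\Delta$ be a finite simplicial complex with $d\ge1$ vertices and $M-1$ minimal non-faces. Let $\beta\in(0,1)$ and $N\ge\kappa dM$. Then there are an admissible system of $N$ identical channels and an action $S$ such that
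$$N\Lambda<25\,\mu_{|S|}$$
and $\Phi_S$ retracts onto a subspace homeomorphic to $\Delta$.

*Proof.* We construct a design and apply Lemmas 3 and 4.

*Step 1: clauses.* Let $K$ be the set of $u\in[0,1]^d$ whose support is a face of $\Delta$ and whose largest coordinate is $1$. The map $u\mapsto u/\sum_\nu u_\nu$ is a homeomorphism from $K$ onto $\Delta$.

Call "$u_\nu=0$" literal $2\nu-1$, and "$u_\nu=1$" literal $2\nu$. Then $K$ is defined by $M$ clauses $J_0,\dots,J_{M-1}\subseteq[2d]$, each of which requires at least one of its literals to hold. One clause says that some $u_\nu$ equals $1$. For each minimal non-face, one clause says that some coordinate in it vanishes.

*Step 2: the design.* Put $L=2M+8$, and write $N=6h+D$ with $(2d+1)L\le D\le(2d+1)L+5$. Let
$$n=5h,\qquad m=N-n=h+D.$$
Since $M\le D\le35dM$, taking $\kappa$ large makes $h/D$ large. Below, $o(1)$ refers to $h/D\to\infty$ and is uniform in $\Delta$. Define
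$$B=\frac7{42h+8},\qquad \eta_i=\tfrac18(1-2BL)^{i-1}\quad(1\le i\le2d+1),\qquad j_i=h+iL\quad(0\le i\le2d).$$
The $\eta_i$ decrease strictly and lie in $[\frac1{16},\frac18]$.

Let $\varphi$ be the concave piecewise linear function with $\varphi(0)=0$ whose slope is $\eta_1$ on $[0,j_1]$, $\eta_i$ on $[j_{i-1},j_i]$, $\eta_{2d+1}$ on $[j_{2d},m]$, and zero after $m$. Then
$$1-\eta_{i+1}=B\,(n+1+2\varphi(j_i)),\qquad0\le i\le2d.\tag{7}$$
Indeed, both sides equal $7/8$ at $i=0$, and both grow by $2BL\eta_i$ from $i-1$ to $i$.

Let $\omega>0$ be small. Put $f_j=2\varphi(j)-2\omega$ at the $d$ midpoints $j=(j_{2\nu-1}+j_{2\nu})/2$, and $f_j=2\varphi(j)$ at all other integers $0\le j\le m$. Set
$$A_k=\frac{k}{h-1+k/h}\ \ (k\le h),\qquad A_k=1\ \ (h\le k\le n),\qquad A_{n+j}=\frac{n+j}{n+f_j}.$$
We have $0<f_{j+1}-f_j<\frac12\le(n+f_j)/(n+j)$. So the $A_k$ satisfy Definition 1, and the $f_j$ agree with those of Section III-C.

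Let $H_t=\frac12+B(M-t)$ for all integers $t\ge0$. For each clause $J_t$ and each $i\in J_t$, call $k=n+j_i-t$ the *clause size* of $(i,t)$, and put
$$b_k=a_k\,(n-t+\varphi(j_i))-H_t .$$
Put $b_h=1/2$. For all other $k<h$ or $k>n$, put $b_k=A_k$, so that $\ell_k\le0$. This determines $U$.

Since $t<L/2$, the clause sizes are distinct and $1/a_k=n+2\varphi(j_i-t)$. Since $2\eta_i(L-t)>1$,
$$n+1+2\varphi(j_{i-1})<1/a_k<n+1+2\varphi(j_i).$$
By (7), the clause size of $(i,t)$ therefore satisfies
$$a_k(1-\eta_i)<B<a_k(1-\eta_{i+1}).\tag{8}$$

*Step 3: encoding the variables.* Define $\alpha_i(y)=\varphi(j_i)-s_{j_i}(y)$. If $(\frac12,y)\in X$, then $\alpha_i\ge0$. Concavity of $j\mapsto s_j(y)$ and the constraints at the midpoints also give $\alpha_{2\nu-1}+\alpha_{2\nu}\ge2\omega$. Wherever the denominators are positive, define
$$u_\nu(y)=\frac{\alpha_{2\nu-1}(y)}{\alpha_{2\nu-1}(y)+\alpha_{2\nu}(y)}.$$
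Let $Z$ be the set of $y$ such that $(\frac12,y)\in X$ and every clause contains an $i$ with $\alpha_i(y)=0$. Then $u(y)\in K$ for all $y\in Z$.

Conversely, let $u\in K$. Let $\varphi_u$ be the piecewise linear function with knots $0,j_0,\dots,j_{2d},m$ that agrees with $\varphi$ at $0$, $j_0$ and $m$, and has
$$\varphi_u(j_{2\nu-1})=\varphi(j_{2\nu-1})-2\omega u_\nu,\qquad\varphi_u(j_{2\nu})=\varphi(j_{2\nu})-2\omega(1-u_\nu).$$
For small $\omega$, every $\varphi_u$ is increasing and concave. The strict kinks of $\varphi$ at $j_1,\dots,j_{2d}$ persist, and the slope does not increase at $j_0$.

Put $y^u_j=\varphi_u(j)-\varphi_u(j-1)$ for $1\le j\le m$. Then $s_j(y^u)=\varphi_u(j)\le f_j/2$. Hence
$$y^u\in Z,\qquad u(y^u)=u,\qquad s_j(y^u)=\varphi(j)\ \text{ for }j\le h.\tag{9}$$

*Step 4: observing $n$ channels.* Let $(x,y)\in X$ and $z=x-\frac12$. In Steps 4 to 6 we assume $|z|\le\delta$. The number $\delta>0$ is taken small enough for the finitely many strict inequalities below to persist, and it does not depend on $y$.

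For $0\le\tau\le n$, let $q^\tau$ consist of $n-\tau$ ones, $\tau$ zeros and $y$. For the clause size $k$ of $(i,t)$,
$$\ell_k(q^\tau)=H_t+a_k\big[t-\tau+s_{j_i+\tau-t}(y)-\varphi(j_i)\big].$$
For all $j$ we have $s_j(y)\le2x\varphi(j)$ and $2a_k\varphi(j)\le1$, so $a_ks_j(y)\le a_k\varphi(j)+z^+$. By concavity, $\varphi(j_i+\tau-t)-\varphi(j_i)$ is at most $\eta_{i+1}(\tau-t)$ when $\tau>t$, and at most $\eta_i(\tau-t)$ when $\tau<t$. With (8), this gives
$$\ell_k(q^t)=H_t-a_k\alpha_i(y)\le H_t+z^+,\qquad\ell_k(q^\tau)<H_\tau\quad(\tau\ne t).\tag{10}$$

There are three ranges of $\tau$.

- If $\tau<M$, put $w_\tau=H_\tau$. Since $\ell_h(q^\tau)=\frac12<H_\tau$, we have $U(q^\tau)\le w_\tau+z^+$. When $z=0$, equality holds exactly if $\alpha_i(y)=0$ for some $i\in J_\tau$.
- If $M\le\tau\le4h$, put $w_\tau=\frac12$. Here $\ell_h(q^\tau)=\frac12\ge H_\tau$, so $U(q^\tau)=w_\tau$.
- If $\tau>4h$, then $H_\tau\le\frac12-\frac23+o(1)<0$. Therefore
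$$U(q^\tau)=\Big(\frac{n-\tau+s_{\tau-4h}(y)}h-\frac12\Big)^+.$$
Let $w_\tau$ be this expression with $\varphi(\tau-4h)$ in place of $s_{\tau-4h}(y)$. Then $U(q^\tau)\le w_\tau+z^+$. By (9), equality holds at each point $(\frac12,y^u)$.

Let $\pi_\tau(x)=\binom n\tau(1-x)^\tau x^{n-\tau}$, and define
$$Q(x)=\sum_\tau\pi_\tau(x)\,(w_\tau-\tfrac12),\qquad\theta(x)=\sum_{\tau<M\text{ or }\tau>4h}\pi_\tau(x).$$
Averaging over $\tau$ gives
$$E_{[n]}U(p(x,y))\le\tfrac12+Q(x)+\theta(x)z^+.\tag{11}$$
At $x=\frac12$ all weights are positive. So equality in (11) then forces $y\in Z$, and it holds for every $y^u$ with $u\in K$.

Hoeffding's inequality [12] states that $\Pr(|\mathrm{Bin}(n,\frac12)-n/2|\ge s)\le2e^{-2s^2/n}$. Taking $s=3h/2$ gives $\theta(\frac12)\le2e^{-0.9h}$. Since $0\le w_\tau\le1$ and $|\pi_\tau'(\frac12)|\le2n\pi_\tau(\frac12)$, both $Q(\frac12)$ and $Q'(\frac12)$ are $o(1)$.

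*Step 5: observing $h$ channels.* For $0\le\tau\le h$, let $\tilde q^\tau$ consist of $h-\tau$ ones, $\tau$ zeros, $4h$ copies of $x$, and $y$. Every $y_j$ is at most $x$, so
$$\ell_h(\tilde q^\tau)=\tfrac12-\tau(1-x)/h .$$
For a clause size $k$, (10) gives
$$\ell_k(\tilde q^\tau)=\ell_k(q^\tau)-4ha_k(1-x)\le H_\tau+z^+-4ha_k(1-x).$$
We have $B<1/(2h)$ and $a_k\ge1/(n+m/4)$. So at $x=\frac12$, the value $\ell_h(\tilde q^\tau)$ exceeds this bound by
$$2ha_k-\frac\tau{2h}+B(\tau-M)\ge\frac8{21}-\frac12+\frac16-o(1)>0 .$$

Thus $U(\tilde q^\tau)=\ell_h(\tilde q^\tau)^+$ for $|z|\le\delta$. The value $\ell_h(\tilde q^\tau)$ is positive for $\tau<h$ and equals $z$ for $\tau=h$. Averaging over $\tau\sim\mathrm{Bin}(h,1-x)$ gives
$$E_{[h]}U(p(x,y))=\tfrac12-(1-x)^2+(1-x)^hz^-.\tag{12}$$

*Step 6: isolating the solutions.* Let $\xi=1-Q'(\frac12)-2^{-h-1}$, so that $\xi=1+o(1)$, and put
$$\Theta(x,y)=\xi x+(E_{[n]}U-E_{[h]}U)(p(x,y)).$$
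By (11) and (12),
$$\Theta(x,y)\le\bar\Theta(x):=\xi x+(1-x)^2+Q(x)+\theta(x)z^+-(1-x)^hz^-.$$
At $x=\frac12$, the left derivative of $\bar\Theta$ is $2^{-h-1}>0$. The right derivative is $\theta(\frac12)-2^{-h-1}$, which is negative for large $h$ because $0.9>\ln2$. So $\bar\Theta$ has a strict local maximum at $\frac12$.

After decreasing $\delta$, the maximum of $\Theta$ on the compact set $X_\delta=X\cap\{|z|\le\delta\}$ is therefore
$$\Theta^*=\bar\Theta(\tfrac12)=\tfrac34+o(1).$$
It is attained at every $(\frac12,y^u)$ with $u\in K$, and only at points of $\{\frac12\}\times Z$.

*Step 7: the retraction.* A compact polyhedron in $\mathbb R^d$ is a retract of an open neighborhood [13, Theorem A.7]. Let $F_0:K'\to K$ be such a retraction. Define the disjoint open sets
$$O_1=\{(x,y):|z|<\delta/2,\ u(y)\text{ is defined and lies in }K'\},\qquad O_2=\{(x,y):|z|>\delta/2\}.$$
The set $O_1$ contains $\{\frac12\}\times Z$. By compactness, we can choose $\gamma\in(0,\Theta^*)$ so close to $\Theta^*$ that $X_\delta\cap\{\Theta\ge\gamma\}\subseteq O_1$.

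Put $\rho=\xi-\gamma$, so that $\rho\ge\frac14-o(1)>0$. This completes the design. We have $\Psi=\Theta-\gamma$, and hence $Y\subseteq O:=O_1\cup O_2$.

For small $\zeta\in(0,\delta/2)$, the map $\iota(u)=(\frac12+\zeta,y^u)$ embeds $K$ in $Y^\circ\cap O_1$. Indeed, the constraints of $X$ become strict, and $\Psi$ remains positive by uniform continuity. Map $O_1$ to $\iota(K)$ by $(x,y)\mapsto\iota(F_0(u(y)))$, and map $O_2$ to any one point of $\iota(K)$. By (9), this is a retraction of $O$ onto $\iota(K)$.

By Lemma 4, $\Phi_{[n]}$ retracts onto a copy of $K$, and hence of $\Delta$, for all small $\varepsilon$. By Lemma 3,
$$\lim_{\varepsilon\to0}\frac{N\Lambda}{\mu_n}=\frac{NA_1}{\rho}\le\frac{6h+D}{(h-1)\rho}\le24+o(1).$$
Choosing $\kappa$ large and then $\varepsilon$ small completes the proof. ∎

The homology of a retract is a direct summand of the homology of the whole space. So regions with $N\Lambda<25\mu_{|S|}$ can have arbitrarily many components, holes of any dimension, and torsion of any order. Likewise, every finitely presented group is a retract of the fundamental group of a component of some such region.

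## IV. Conclusion

For any number of channels, the decision region of a $k$-channel action is a star-shaped ball when $N\Lambda<\mu_k$. For fixed admissible rewards, this covers all $2^N$ regions once $\beta\sigma$ is small enough. For example, with the rewards $R=(3,2,1.78)$ and $C=R/2$ used in [6], it suffices that $\beta\sigma<2/29$. Some hypothesis is needed even for three channels. For large $N$, relaxing ours by a factor of 25 allows any given finite complex to appear as a retract.

The condition is sufficient but need not be necessary for an individual system. Our examples use small transition probabilities $\lambda_0,\lambda_1$ and nearly equal total rewards over a range of action sizes. They do not determine the shape of the regions for the channel parameters simulated in [6], where $\beta\sigma=0.72$. It remains open to find the best constant between 1 and 25, and to decide whether natural reward classes, such as concave $r_k$ with proportional penalties, give connected regions for all $\beta\sigma$.
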